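# AN EXACT CONVERGENCE CRITERION FOR TWO-POINT NEWTON-LIKE METHODS UNDER GENERALIZED CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-point Newton-like methods for equations with a non-differentiable term in Banach spaces, under an integrated form of the conditions of Argyros and Hilout. The scalar majorizing sequence is replaced by a decreasing sequence of seminorms, each computed from the majorants by finitely many linear programs. This gives a weaker semi-local convergence criterion. For arbitrary continuous non-decreasing majorants, on a ball where the center condition guarantees invertibility, the criterion is also necessary for the iterates of every equation with these majorants to stay in the open ball and converge. A single equation then attains all the error bounds. Outside a critical case, the criterion is verified after finitely many steps whenever it holds. We also give an explicit scalar recursion and prove that it is exact in a special case.

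2020 *Mathematics Subject Classification*: 65J15, 47J25, 49M15.

*Key words and phrases*: Newton-like methods, Banach space, semi-local convergence, optimal majorizing sequence, linear programming.

## 1. Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are real Banach spaces, and $U(x,R)$, $\overline U(x,R)$ are the open and closed balls of radius $R$ about $x$. We wish to solve

$$H(x):=F(x)+G(x)=0,\tag{1.1}$$

where $F$ is Fréchet-differentiable and $G$ is only continuous, by the two-point Newton-like method

$$y_{n+1}=y_n-A(y_{n-1},y_n)^{-1}H(y_n)\qquad(n=0,1,\dots).\tag{1.2}$$

Here $A(x,y):\mathcal X\to\mathcal Y$ is bounded and linear. The choice $A(x,y)=F'(y)$ gives the Krasnosel'skiĭ–Zinčenko iteration, and Newton's method if $G=0$. Divided differences give the secant and Newton–secant methods.

Semi-local theorems for such methods go back to Kantorovich [10] and to Zabrejko and Nguen [15]. General conditions for (1.2) were introduced by Argyros [2]. Argyros and Hilout [4, Theorems 3.5 and 3.6] refined the associated majorizing sequence. Later papers tightened the sequence for the secant method [5] or evaluated the majorants on smaller domains [3]. Other criteria use recurrence relations [9] or a center condition alone [7], [8]. These results give sufficient conditions, and do not say how far such conditions can be weakened for general majorants.

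We answer this question for conditions (2.1)–(2.4) below, which follow from those of [4].

- We give a criterion $(\mathcal H)$ that implies convergence (Theorem 3.1). It holds whenever the majorizing sequence of [4] is defined and stays below the radius of the ball (Lemma 2.3), and it is strictly weaker than that requirement (Example 4.3).
- Suppose the center condition guarantees invertibility in the open ball. Then $(\mathcal H)$ is necessary for the iterates of all problems with the given data to stay in that ball and converge, and one problem attains all our bounds (Theorem 3.2). Outside a critical case, $(\mathcal H)$ is equivalent to the success of a finite test (Lemma 2.4).
- If $A$ also has a prescribed modulus of continuity, the two starting points lie in the open ball, and no separate bound on the second step is imposed, then finite-dimensional polynomial equations with slightly perturbed data nearly attain any finite number of the bounds (Theorem 3.4).

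Necessity refers to the class defined by (2.1)–(2.4), which can be larger than the class in [4]. We do not bound the size of the finite test.

Several ideas are borrowed. Our seminorms resemble the Arens–Eells norm [1]. Building an extremal example from formal expressions is Birkhoff's device, developed for metric algebras in [12]. Computing worst cases by optimization is the idea of performance estimation [6], which is applied to Newton's method in one variable in [14].

Section 2 constructs the majorizing seminorms, and Section 3 contains the convergence theorem and its converse. Section 4 treats special cases, an explicit recursion and a numerical example.

## 2. Majorizing sequences

The *data* are numbers $c\ge0$, $0\le\eta<R$, $\eta_1\in[0,\infty]$ and functions $a(s,t)$, $b(t,d,e)$, $k(s,t)$ of non-negative variables. The functions are non-negative, continuous and non-decreasing in each variable, and $a(c,\eta)<1$.

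Translate so that $y_0=0$, and put $\mathcal D=\overline U(0,R)$. For an isomorphism $\Gamma:\mathcal Y\to\mathcal X$ set

$$T(y)=y-\Gamma H(y),\qquad B(x,y)=I-\Gamma A(x,y).$$

A problem $(\mathcal X,\mathcal Y,H,A,y_{-1})$ is *admissible* if there is a $\Gamma$ such that, for all $y,y',z\in\mathcal D$ and $x,x'\in\mathcal D\cup\{y_{-1}\}$,

$$\|B(x,y)\|\le a(\|x-y_{-1}\|,\|y\|),\tag{2.1}$$

$$\|T(z)-T(y)-B(x,y)(z-y)\|\le b(\|y\|,\|z-y\|,\|z-x\|)\,\|z-y\|,\tag{2.2}$$

$$\|B(x,y)-B(x',y')\|\le k(\|x-x'\|,\|y-y'\|),\tag{2.3}$$

$$\|y_{-1}\|\le c,\qquad\|y_1\|\le\eta,\qquad\|y_2-y_1\|\le\eta_1.\tag{2.4}$$

The points $y_1,y_2$ exist because $a(c,\eta)<1$. Condition (2.3) and the last inequality of (2.4) are optional, since they are void for $k\equiv2a(R+c,R)$ and $\eta_1=\infty$.

With $B_n=B(y_{n-1},y_n)$, method (1.2) reads

$$y_{n+1}=T(y_n)+B_n(y_{n+1}-y_n).\tag{2.5}$$

Put

$$\omega(t)=a(t+c,t)+b(t,0,0),\qquad\bar\omega(s,t)=\int_0^1\omega((1-\theta)s+\theta t)\,d\theta .$$

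Apply (2.1), and (2.2) with $z=x$, to consecutive points of a partition of a segment. Letting the mesh tend to zero gives an estimate of the type used in [15]:

$$\|T(x)-T(y)\|\le\bar\omega(\|x\|,\|y\|)\,\|x-y\|\qquad(x,y\in\mathcal D).\tag{2.6}$$

**Remark 2.1.** Assume (3.1), (3.2), (3.12) and (3.27) of [4], and integrate (3.2) over $\theta$. In the notation of [4], the problem is then admissible on any ball about $y_0$ inside the domain, with $\Gamma=A(v,w)^{-1}$, $c=c_0$ and

$$a(s,t)=\beta+f_0(s+c_{-1},t+r_0),$$

$$b(t,d,e)=\int_0^1f_1(t+r_0+\theta d)\,d\theta-f_2(t+r_0)+f_3(e)+\gamma .$$

The single-step conditions of [4] are covered in the same way, with $g_3(t+r_0+d)$ in place of $f_3(e)$. Up to a shift, the majorizing sequence of [4] is $s_{-1}=-c$, $s_0=0$, $s_1=\eta$,

$$s_{n+1}=s_n+\frac{b(s_{n-1},\,s_n-s_{n-1},\,s_n-s_{n-2})}{1-a(s_{n-1}+c,\,s_n)}\,(s_n-s_{n-1}).\tag{2.7}$$

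The first-step conditions of [4] serve to bound $\|y_2-y_1\|$. We account for them by replacing $s_2-s_1$ with $\eta_1$ when $\eta_1$ is smaller. (In [4] we read $G(z)-G(y)$ in (3.2), take $f_0$ non-decreasing, and read $t_n-t_{-1}$ in the denominator following (3.13).)

We now introduce formal vectors, which do not depend on any particular equation. Let $V_0$ be the rational vector space with basis $\mathbf y_{-1},\mathbf y_1,\mathbf y_2,\dots$, and put $\mathbf y_0=0$. Obtain $V_{i+1}$ by adjoining to the basis of $V_i$ all symbols $\mathbf T(y)$ and $\mathbf B(x,y)h$ not yet present, where $x,y\in V_i$ and $h$ is a basis vector of $V_i$. The union $V$ of the $V_i$ is countable. Extend each $\mathbf B(x,y)$ linearly to $V$, and put $\mathbf d_n=\mathbf y_{n+1}-\mathbf y_n$.

Seminorms on $V$ may take the value $\infty$. For a seminorm $\mu$ let

$$\alpha_n(\mu)=a\big(\mu(\mathbf y_{n-1}-\mathbf y_{-1}),\,\mu(\mathbf y_n)\big),$$

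with value $\infty$ if an argument is infinite. An index $n\ge0$ is *regular for $\mu$* if $\mu(\mathbf y_m)<R$ and $\alpha_m(\mu)<1$ for $0\le m\le n$.

A *rule* is a vector together with a cost depending on $\mu$. The rules are listed below, with $x,x',y,y',z,h\in V$ and $n\ge0$.

| | Vector | Cost |
|---|---|---|
| (R1) | $\mathbf y_{-1}$; $\ \mathbf y_1$; $\ \mathbf d_1$ | $c$; $\ \eta$; $\ \eta_1$ |
| (R2) | $\mathbf B(x,y)h$ | $a(\mu(x-\mathbf y_{-1}),\mu(y))\,\mu(h)$ |
| (R3) | $\mathbf T(z)-\mathbf T(y)-\mathbf B(x,y)(z-y)$ | $b(\mu(y),\mu(z-y),\mu(z-x))\,\mu(z-y)$ |
| (R4) | $\mathbf B(x,y)h-\mathbf B(x',y')h$ | $k(\mu(x-x'),\mu(y-y'))\,\mu(h)$ |
| (R5) | $\mathbf y_{n+1}-\mathbf T(\mathbf y_n)-\mathbf B(\mathbf y_{n-1},\mathbf y_n)\mathbf d_n$ | $0$ |
| (R6) | $\mathbf d_n$ | $\mu(\mathbf T(\mathbf y_n)-\mathbf y_n)/(1-\alpha_n(\mu))$ |

The cost is declared to be $\infty$ unless the following provisos hold:

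- Every value of $\mu$ in the formula is finite.
- In (R2)–(R4), each of $y,y',z$ that occurs has $\mu<R$, and each of $x,x'$ that occurs has $\mu<R$ or equals $\mathbf y_{-1}$.
- In (R5) and (R6), $n$ is regular for $\mu$.

Enumerate the rules in any order as $(\mathbf e_i,C_i)$, $i\ge1$. Each $C_i(\mu)$ depends on finitely many values of $\mu$ and is non-decreasing in $\mu$. The provisos are strict inequalities and the majorants are continuous, so $C_i(\mu_j)\to C_i(\mu)$ whenever $\mu_j$ decreases pointwise to $\mu$.

Let $\nu_0(p)=\infty$ for $p\ne0$, and define

$$\nu_j(p)=\inf\Big\{\sum_{i\le j}|\lambda_i|\,C_i(\nu_{j-1}):\ p=\sum_{i\le j}\lambda_i\mathbf e_i,\ \lambda_i\in\mathbb Q\Big\},\tag{2.8}$$

where $0\cdot\infty=0$ and $\inf\emptyset=\infty$. This is a linear program with rational constraints. Thus each $\nu_j(p)$ is obtained from the data by finitely many linear programs.

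**Lemma 2.2.** *The seminorms $\nu_j$ decrease to a seminorm $\nu$. It is the largest seminorm $\mu$ satisfying*

$$\mu(\mathbf e_i)\le C_i(\mu)\quad\text{for all }i.\tag{2.9}$$

*Proof.* Clearly $\nu_1\le\nu_0$. If $\nu_j\le\nu_{j-1}$, then the program for $\nu_{j+1}$ has more vectors and no larger costs than that for $\nu_j$. Hence $\nu_{j+1}\le\nu_j$, and the limit $\nu$ is a seminorm. For $j\ge i$ we have $\nu_j(\mathbf e_i)\le C_i(\nu_{j-1})$. Letting $j\to\infty$ gives (2.9) for $\nu$.

Let $\mu$ satisfy (2.9) and suppose $\mu\le\nu_{j-1}$, which is true for $j=1$. Then $\mu(\mathbf e_i)\le C_i(\nu_{j-1})$, so $\mu\le\nu_j$ by the triangle inequality. ∎

In particular, $\nu$ does not depend on the enumeration. Our criterion is

$$\text{every }n\text{ is regular for }\nu,\quad\text{and}\quad\nu(\mathbf y_m-\mathbf y_n)\to0\ \text{ as }m,n\to\infty.\tag{$\mathcal H$}$$

When it holds, we put $\tau=\lim\nu(\mathbf y_n)$.

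The vector $\mathbf T(\mathbf y_n)-\mathbf y_n$ is the difference of the vector (R3) for $(x,y,z)=(\mathbf y_{n-2},\mathbf y_{n-1},\mathbf y_n)$ and the vector (R5) of index $n-1$. So if $\mu$ satisfies (2.9) and $n\ge1$ is regular for $\mu$, then (R6) yields

$$\mu(\mathbf d_n)\le\frac{b\big(\mu(\mathbf y_{n-1}),\mu(\mathbf d_{n-1}),\mu(\mathbf y_n-\mathbf y_{n-2})\big)}{1-\alpha_n(\mu)}\,\mu(\mathbf d_{n-1}).\tag{2.10}$$

**Lemma 2.3.** *Suppose that all denominators in (2.7) are positive and $s_n<R$ for all $n$. Then $(\mathcal H)$ holds, and $\nu(\mathbf d_n)\le s_{n+1}-s_n$ for all $n$.*

*Proof.* The inequality holds for $n=-1,0$ by (R1). If it holds for all indices below $n$, then $n$ is regular for $\nu$ by the triangle inequality. It then follows for $n$ from (2.10), together with (R1) if $n=1$. Finally, $\{s_n\}$ is non-decreasing and bounded, so $\{\mathbf y_n\}$ is $\nu$-Cauchy. ∎

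The next lemma reduces $(\mathcal H)$ to a finite test, except in the *critical case* where $\tau=R$ or $\omega(\tau)\ge1$.

**Lemma 2.4.** *The following are equivalent.*

(a) *$(\mathcal H)$ holds, $\tau<R$ and $\omega(\tau)<1$.*

(b) *There are integers $j,N\ge1$ and numbers $r<R$, $d>0$, $q\in(0,1)$ such that $N$ is regular for $\nu_j$ and*

$$\begin{gathered}\nu_j(\mathbf d_{N-1})\le d,\qquad\nu_j(\mathbf d_N)\le d,\qquad\nu_j(\mathbf y_N)+\frac d{1-q}\le r,\\ b(r,d,2d)<q\,(1-a(r+c,r)).\end{gathered}\tag{2.11}$$

*Under* (b), *$\nu(\mathbf d_n)\le q^{\,n-N}d$ for $n\ge N$.*

*Proof.* Assume (b). The last inequality gives $a(r+c,r)<1$ and $\omega(r)<1$. Suppose that $n\ge N$ is regular for $\nu$ and $\nu(\mathbf d_m)\le q^{m-N}d$ for $N\le m\le n$. This is true for $n=N$. Then $\nu(\mathbf y_n),\nu(\mathbf y_{n+1})\le r$, so $n+1$ is regular. Also $\nu(\mathbf y_{n+1}-\mathbf y_{n-1})\le2d$, so (2.10) gives $\nu(\mathbf d_{n+1})\le q\,\nu(\mathbf d_n)$. This proves (a), with $\tau\le r$.

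Assume (a). By continuity choose $r\in(\tau,R)$ with $\omega(r)<1$. Then choose $q$, and then a small $d$, so that the last inequality of (2.11) holds and $\tau+d/(1-q)<r$. For a large $N$ the other inequalities hold strictly for $\nu$. They and the regularity of $N$ therefore hold for $\nu_j$ when $j$ is large. ∎

## 3. Semi-local convergence for two-point Newton-like methods

**Theorem 3.1.** *Suppose $(\mathcal H)$ holds. Then, for every admissible problem, the sequence (1.2) is well defined, stays in $U(0,R)$ and converges to a solution $x^\star\in\overline U(0,\tau)$ of (1.1). For all $m,n\ge0$,*

$$\|y_m-y_n\|\le\nu(\mathbf y_m-\mathbf y_n),\qquad\|x^\star-y_n\|\le\lim_{l\to\infty}\nu(\mathbf y_l-\mathbf y_n).\tag{3.1}$$

*The solution is unique in $\overline U(0,r)$ if $\tau\le r\le R$ and $\bar\omega(\tau,r)<1$.*

*Proof.* Define a $\mathbb Q$-linear map $\pi:V\to\mathcal X$ recursively on the basis by

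$$\pi\mathbf y_n=y_n,\qquad\pi\mathbf T(y)=T(\pi y),\qquad\pi(\mathbf B(x,y)h)=B(\pi x,\pi y)\pi h,$$

taking $0$ whenever the right-hand side is undefined. Put $\mu(p)=\|\pi p\|$.

If $n$ is regular for $\mu$, then induction, (2.1) and the Banach lemma show that $y_0,\dots,y_{n+1}$ exist and $\|(I-B_n)^{-1}\|\le1/(1-\alpha_n(\mu))$. Hence (2.5) gives (2.9) for (R5) and (R6). For (R1)–(R4), inequality (2.9) follows from (2.1)–(2.4), since the provisos place all arguments in the domain. By Lemma 2.2, $\mu\le\nu$.

So every $n$ is regular for $\mu$, and $\{y_n\}$ is a Cauchy sequence in $U(0,R)$ whose limit $x^\star$ satisfies (3.1). By (2.5), $\|T(y_n)-y_n\|\le2\|y_{n+1}-y_n\|\to0$. As $T$ is continuous, $T(x^\star)=x^\star$, that is, $H(x^\star)=0$. Uniqueness follows from (2.6). ∎

For the converse we assume that (2.1) guarantees invertibility inside the ball:

$$a(r+c,r)<1\quad\text{for all }r<R.\tag{3.2}$$

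For Newton's method with center-Lipschitz constant $L_0$, this says that $R\le1/L_0$.

**Theorem 3.2.** *Assume (3.2). The iterates of every admissible problem stay in $U(0,R)$ and converge if and only if $(\mathcal H)$ holds. In that case there is one admissible problem for which both inequalities in (3.1) are equalities for all $m,n$.*

*Proof.* Sufficiency is Theorem 3.1. For the rest, we construct a problem from $\nu$, using (2.9) throughout.

*Step 1: the space.* Let $Z$ be the completion of $\{\nu<\infty\}/\{\nu=0\}$. It is a real Banach space. Put $W=\{y\in V:\nu(y)<R\}$.

By (R2), for $x\in W\cup\{\mathbf y_{-1}\}$ and $y\in W$ the map $\mathbf B(x,y)$ induces a linear operator on $Z$ of norm at most $a(R+c,R)$. By (R2) and (R3), $\mathbf T$ is $\nu$-Lipschitz on $W$. The indices $0$ and $1$ are regular by (R1), and (R5) with $n=0$ gives $\nu(\mathbf T(0))<\infty$. Hence $\mathbf T$ is bounded on $W$.

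Let $\mathcal X=\mathcal Y=\ell^\infty(Z)/c_0(Z)$. The class of a sequence $(p^i)$ has norm $\limsup_i\|p^i\|$, and $Z$ embeds isometrically as the constant sequences. The image of $W$ is dense in the closed ball of radius $R$ of $Z$. Therefore every point of $\mathcal D\subset\mathcal X$ is represented by a sequence in $W$.

Whenever $\nu(\mathbf y_m)<\infty$, let $z_m\in\mathcal X$ be the image of $\mathbf y_m$. If $n$ is regular for $\nu$, then $z_{n+1}$ is defined, by (R6). Put $y_{-1}=z_{-1}$.

*Step 2: the operators.* If $y\in\mathcal D$ is represented by $(y^i)\subset W$, let $T(y)$ be the class of $(\mathbf T(y^i))$. Since $\mathbf T$ is Lipschitz, this does not depend on the representative.

For each pair $(x,y)\in(\mathcal D\cup\{y_{-1}\})\times\mathcal D$ fix representatives $(x^i)\subset W\cup\{\mathbf y_{-1}\}$ and $(y^i)\subset W$. If the pair equals $(z_{n-1},z_n)$ for some regular $n$, take the least such $n$ and use the constant sequences $\mathbf y_{n-1}$, $\mathbf y_n$. Let $B(x,y)$ send the class of $(h^i)$ to the class of $(\mathbf B(x^i,y^i)h^i)$.

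Set $H=I-T$, $A=I-B$ and $\Gamma=I$. Take upper limits in the inequalities (2.9) for (R2)–(R4). Since $a,b,k$ are continuous and non-decreasing, we obtain (2.1)–(2.3).

*Step 3: the iterates.* Suppose $n$ is regular and $(z_{n-1},z_n)$ differs from all earlier such pairs. Then $\|B(z_{n-1},z_n)\|<1$, and by (R5) the method sends this pair to $z_{n+1}$.

In particular $y_1=z_1$. Also $y_2=z_2$, unless $(z_0,z_1)=(z_{-1},z_0)$, in which case $y_2=y_1$. So (2.4) holds and the problem is admissible.

Now assume that the iterates of every admissible problem stay in $U(0,R)$ and converge. If $y_m=z_m$ for all $m\le n$, then $n$ is regular by (3.2). By induction, $y_n=z_n$ for all $n$ if no pair is repeated.

Otherwise let $(z_{n-1},z_n)=(z_{m-1},z_m)$, with $0\le m<n$, be the first repetition. Then $y_l=z_l$ for $l\le n$. The sequence $\{y_l\}$ is periodic from index $m$ on, and since it converges it is constant from there. Thus $\nu(\mathbf d_m)=\|y_{m+1}-y_m\|=0$. By (3.2), (2.10) and induction, every $l\ge m$ is regular and $\nu(\mathbf d_l)=0$. So again $y_l=z_l$ for all $l$.

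In both cases all indices are regular and $\|y_m-y_n\|=\nu(\mathbf y_m-\mathbf y_n)$ for all $m,n$. This gives $(\mathcal H)$ and the equalities. ∎

Theorems 3.1 and 3.2 and Lemma 2.4 combine as follows.

**Corollary 3.3.** *Assume (3.2). The finite test in Lemma 2.4*(b) *succeeds for some choice of its parameters if and only if the iterates of every admissible problem stay in $U(0,R)$ and converge to a solution $x^\star$ with $\|x^\star\|<R$ and $\omega(\|x^\star\|)<1$.*

Under (3.2) and $(\mathcal H)$, the sums $\sum_{m=0}^{n-1}\nu(\mathbf d_m)$ therefore form the smallest majorizing sequence valid for all admissible problems. The extremal problem above is abstract. When $A$ is uniformly continuous, finite-dimensional problems come arbitrarily close to it.

**Theorem 3.4.** *Assume (3.2), $(\mathcal H)$, $k(0,0)=0$, $c<R$ and $\eta_1=\infty$. Fix $N\ge1$. For every sufficiently small $\varepsilon>0$ there is a finite-dimensional problem with polynomial $H$ and $A$ which is admissible for the data $c$, $R-\varepsilon$, $\eta+\varepsilon$, $a+\varepsilon$, $b+\varepsilon$, $k+\varepsilon$ and satisfies*

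$$\|y_m-y_n\|\ge\nu(\mathbf y_m-\mathbf y_n)-\varepsilon\qquad(0\le m,n\le N).$$

*Proof.* Let $T,B,y_n$ belong to the extremal problem of Theorem 3.2. Both $T$ and $B$ are uniformly continuous. Take $\varepsilon$ so small that $c$ and all $\nu(\mathbf y_n)$, $n\le N$, are less than $R-\varepsilon$. On $\mathcal X^{K+1}$ with the maximum norm put

$$\begin{aligned}\widetilde T(y)&=\big(y_1,\,T(y^0),\dots,T(y^{K-1})\big),\\ \widetilde B(x,y)h&=\big(0,\,B(x^0,y^0)h^0,\dots,B(x^{K-1},y^{K-1})h^{K-1}\big).\end{aligned}\tag{3.3}$$

Here superscripts denote components, and the first entry of $\widetilde T$ is the constant vector $y_1$. Start from $(y_{-1},\dots,y_{-1})$ and $0$. The first iterate is $(y_1,\dots,y_1)$, and the problem is admissible by monotonicity of the majorants.

By Theorem 3.1, the components $y_n^i$ of its iterates have norm at most $\nu(\mathbf y_n)$. They do not depend on $K$, and

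$$y_{n+1}^{i+1}=T(y_n^i)+B(y_{n-1}^i,y_n^i)(y_{n+1}^i-y_n^i).\tag{3.4}$$

Suppose $y_m^i\to y_m$ as $i\to\infty$ for $m\le n$. Comparing (3.4) with (2.5), we see that $\lambda=\limsup_i\|y_{n+1}^i-y_{n+1}\|$ satisfies $\lambda\le\|B_n\|\lambda$. Hence $\lambda=0$. By induction we may fix $K$ with $\|y_n^K-y_n\|<\varepsilon/4$ for $n\le N$.

Let $Z_0$ be the span of $y_{-1}$ and $y_1$. Given a finite-dimensional subspace $Z_i\subset\mathcal X$ containing $y_{-1}$, average $T(y-u)$ and $B(x-u,y-u)|_{Z_i}$ over $u\in Z_i$ against a smooth probability density supported near $0$. On the ball of radius $R-\varepsilon$ of $Z_i$, the averages are uniformly close to $T$ and $B$. They satisfy (2.1)–(2.3) with the majorants increased by $\varepsilon/2$.

Approximate the first average in $C^1$, and the second uniformly, by polynomials $T_i$ and $B^{(i)}$. If the approximation is close enough, these satisfy (2.1)–(2.3) with the majorants increased by $\varepsilon$. Their ranges, together with $y_{-1}$, span a finite-dimensional space $Z_{i+1}$.

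Use $T_i$ and $B^{(i)}$ in (3.3) on $Z_0\times\dots\times Z_K$. The first $N$ iterates result from finitely many evaluations of the analogue of (3.4). For sufficiently close approximations, they remain in the ball of radius $R-\varepsilon$ and their components lie within $\varepsilon/4$ of the $y_n^i$. The last component gives the required inequality. ∎

## 4. Special cases and applications

The data

$$c=0,\qquad a(s,t)=L_0t,\qquad b(t,d,e)=Ld/2,\qquad k(s,t)=Lt$$

describe exactly Newton's method with center-Lipschitz constant $L_0$ and Lipschitz constant $L$. Indeed, (2.2) forces $A(x,y)=H'(y)$, and (2.1) forces $\Gamma=H'(0)^{-1}$. Likewise, for $c<R$ the data

$$a(s,t)=\ell_0(s+t),\qquad b(t,d,e)=\ell e,\qquad k(s,t)=\ell(s+t)$$

describe exactly the secant method with Lipschitz and center-Lipschitz divided differences. Subject to (3.2), Theorem 3.2 applies to both methods for every ratio of the two constants.

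For practical use we next give an explicit recursion, assuming (3.2) from now on. Let $\Delta$ be non-decreasing in each variable and satisfy

$$\|T(x)-T(y)\|\le\Delta(\|x\|,\|y\|,\|x-y\|)\qquad(x,y\in\mathcal D).\tag{4.1}$$

By (2.6) we may always take $\Delta(s,t,d)=\bar\omega(s,t)\,d$.

We define a symmetric array $D_{m,n}$ $(m,n\ge0)$ with zero diagonal and $D_{0,1}=\eta$. Write

$$t_n=D_{0,n},\qquad\delta_n=D_{n,n+1},\qquad\Delta_{i,j}=\Delta(t_i,t_j,D_{i,j}),\qquad\sigma_0=c+\eta,$$

and, for $n\ge1$,

$$\sigma_n=D_{n-1,n+1},\qquad a_n=a(t_{n-1}+c,t_n),\qquad g_n=b(t_n,\delta_{n-1},0),$$

$$u_n=a_n\delta_n,\qquad v_n=a_n\sigma_n+g_n\delta_{n-1},\qquad\kappa_n=\frac{b(t_{n-1},\delta_{n-1},\sigma_{n-1})\,\delta_{n-1}}{1-a_n}.$$

Further, put

$$E_{1,j}=a(0,0)\eta+\Delta_{0,j},\qquad E_{0,j}=\eta+E_{1,j},$$

$$E_{m+1,j}=\min\{u_m+\Delta_{m,j},\ v_m+\Delta_{m-1,j}\}\qquad(m\ge1).$$

If the entries with indices at most $n$ are known and $t_1,\dots,t_n<R$, set

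$$D_{m,n+1}=\min\{E_{m,n}+u_n,\ E_{m,n-1}+v_n,\ D_{m,n}+\kappa_n\}\qquad(0\le m\le n).\tag{4.2}$$

For $m=n$ and $m=n-1$, this is a fixed point equation $(\delta_n,\sigma_n)=\Psi(\delta_n,\sigma_n)$ on $[0,\infty)^2$. The map $\Psi$ preserves order and is a contraction in the maximum norm, with constant $a_n<1$. So the equation has a unique solution, and the other entries are then explicit.

**Proposition 4.1.** *For every admissible problem satisfying (4.1), $\|y_m-y_n\|\le D_{m,n}$ as long as the array is defined. If $t_n<R$ for all $n$ and $D_{m,n}\to0$ as $m,n\to\infty$, then the iterates converge to a solution of (1.1).*

*Proof.* By (2.5), $y_{l+1}-T(y_l)=B_l(y_{l+1}-y_l)$. For $l\ge1$ we also have

$$y_{l+1}-T(y_{l-1})=B_l(y_{l+1}-y_{l-1})-\big[T(y_{l-1})-T(y_l)-B_l(y_{l-1}-y_l)\big].$$

Assume the bounds for indices at most $n$. For $l\le n$ the bracket has norm at most $g_l\delta_{l-1}$, by (2.2) with $z=x$. The two identities and (4.1) then give $\|y_m-T(y_j)\|\le E_{m,j}$ for $m,j\le n$.

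Since $\|B_n\|\le a_n<1$, the point $y_{n+1}$ exists. Put $\delta=\|y_{n+1}-y_n\|$ and $\sigma=\|y_{n+1}-y_{n-1}\|$. As in (2.10), $\delta\le\kappa_n$. Hence $\|y_m-y_{n+1}\|$ is at most the right-hand side of (4.2) with $(\delta,\sigma)$ in place of $(\delta_n,\sigma_n)$.

In particular $(\delta,\sigma)\le\Psi(\delta,\sigma)$. Iterating $\Psi$ gives $(\delta,\sigma)\le(\delta_n,\sigma_n)$, which completes the induction. Convergence follows as in Theorem 3.1. ∎

In one case this recursion is itself exact. Say that $\mathcal X$ *has medians* if for any three points there is a point lying metrically between each two of them. This is the 3.2 intersection property [11], which holds in real $C(K)$, $L^1$ and $\ell^\infty(S)$.

Put $\Phi(t)=\int_0^t\omega$. Applying (2.6) to the segments from a median of $0,x,y$ to $x$ and to $y$ gives (4.1) with

$$\Delta(s,t,d)=\Phi(s)+\Phi(t)-2\Phi\Big(\frac{s+t-d}2\Big)\qquad(|s-t|\le d\le s+t).\tag{4.3}$$

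On this convex set of triples the partial derivatives of $\Delta$ are non-negative, and $\Delta(s,t,d)\le\bar\omega(s,t)d$ because $\omega$ is non-decreasing. At any other triple, define $\Delta$ as the maximum of (4.3) over the coordinatewise smaller triples of the set.

**Theorem 4.2.** *Assume (3.2), $c=0$, $\eta>0$, $a(s,t)>0$ for $t>0$, and*

$$\bar\omega(s,t)\le a(s,t)+b(t,|s-t|,0)\qquad(0\le s,t\le R).\tag{4.4}$$

*Consider all problems in spaces with medians that satisfy $y_{-1}=0$, $\|y_1\|\le\eta$, (2.1), and (2.2) for $z=x$ only. Compute the array with (4.3), omitting the third term of (4.2).*

*The iterates of all these problems stay in $U(0,R)$ and converge if and only if $t_n<R$ for all $n$ and $D_{m,n}\to0$ as $m,n\to\infty$. One such problem has $\|y_m-y_n\|=D_{m,n}$ for every entry that is defined.*

Condition (4.4) holds, for instance, for the Newton–secant data $a(s,t)=\beta+\ell_0(s+t)+L_0t$ and $b(t,d,0)=\gamma+Ld/2$ with $L\ge L_0$.

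*Proof.* The proof of Proposition 4.1 uses (2.2) with $z\ne x$ only for the omitted term. This gives sufficiency, so it remains to construct the extremal problem.

*Step 1: an auxiliary pseudometric.* In a pseudometric space with a base point, let $|x|$ be the distance to that point and put $\rho(x,y)=\Delta(|x|,|y|,d(x,y))$. We claim that $\rho$ is a pseudometric. With $m_{xy}=(|x|+|y|-d(x,y))/2$, its triangle inequality reads

$$\Phi(m_{xy})+\Phi(m_{yz})\le\Phi(|y|)+\Phi(m_{xz}).$$

This holds because $m_{xy},m_{yz}\le|y|$ and $m_{xy}+m_{yz}\le|y|+m_{xz}$, while $\Phi$ is convex and non-decreasing. By (4.4), for $|x|,|y|\le R$ we also have

$$\rho(x,y)\le\big(a(|x|,|y|)+b(|y|,d(x,y),0)\big)\,d(x,y).\tag{4.5}$$

*Step 2: a graph.* Take a vertex $Y_m$ for each index of the array, and a vertex $P_j$ for each index with $t_j<R$. Join them as follows:

- $Y_0Y_1$ has length $\eta$, and $Y_1P_0$ has length $a(0,0)\eta$;
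- $P_iP_j$ has length $\Delta_{i,j}$;
- for $l\ge1$, $Y_{l+1}P_l$ has length $u_l$, and $Y_{l+1}P_{l-1}$ has length $v_l$.

We claim that the path distance from $Y_m$ to $Y_n$ is $D_{m,n}$. Suppose $D$ is a pseudometric on $\{0,\dots,n\}$, as it is for $n=1$, and that $t_n<R$. Then so is $(\Delta_{i,j})$, by Step 1. For $1\le l<n$, the inequality $\delta_l+\sigma_l\ge\delta_{l-1}$ and (4.5) give

$$u_l+v_l\ge(a_l+g_l)\delta_{l-1}\ge\Delta_{l-1,l}.\tag{4.6}$$

So passing through $Y_{l+1}$ never shortens a path. In the subgraph with indices at most $n$, the distances are therefore $\Delta_{i,j}$ from $P_i$ to $P_j$, $E_{m,j}$ from $Y_m$ to $P_j$, and $D_{l,m}$ from $Y_l$ to $Y_m$. In particular,

$$E_{n,i}+E_{n-1,j}+\Delta_{i,j}\ge\delta_{n-1}.$$

If the minima defining $\delta_n$ and $\sigma_n$ are attained at the same term of (4.2), this gives $\delta_n+\sigma_n\ge\delta_{n-1}$. Otherwise it gives, by (4.5),

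$$\delta_n+\sigma_n\ge\delta_{n-1}-\Delta_{n-1,n}+u_n+v_n\ge(1-a_n)\delta_{n-1}+a_n(\delta_n+\sigma_n),$$

with the same conclusion. Thus (4.6) holds for $l=n$. Adding $Y_{n+1}$ therefore shortens no distance, and its distance from $Y_m$ is $D_{m,n+1}$ by (4.2). The claim follows by induction.

The $Y_m$ are at positive distances from each other. Indeed, by induction every $E_{m,j}$ in (4.2) is positive, except possibly $E_{1,0}$, and that term is added to $v_1\ge a_1\eta>0$.

*Step 3: the operators.* Let $S$ be the set of real $1$-Lipschitz functions on the graph that vanish at $Y_0$. Evaluation maps the graph into $\mathcal X=\ell^\infty(S)$ and preserves distances. Let $y_m$ and $p_j$ be the images of $Y_m$ and $P_j$.

By McShane's theorem [13], a real Lipschitz function on a subset of a pseudometric space extends to the whole space with the same constant. Applying it in each coordinate, we extend $y_j\mapsto p_j$ to a map $T:\mathcal D\to\mathcal X$ with $\|T(x)-T(y)\|\le\rho(x,y)$.

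Let $n\ge1$ and $t_n<R$. The balls

$$\overline U(y_{n+1},a_n\sigma_n),\qquad\overline U(p_n,a_n\delta_{n-1}),\qquad\overline U(p_{n-1},g_n\delta_{n-1})$$

meet pairwise, by the edge lengths, the inequality $\delta_n\le\sigma_n+\delta_{n-1}$ and (4.5). Being products of intervals, they have a common point $w_n$. The map sending $Y_{n-1},Y_n,Y_{n+1}$ to $w_n,p_n,y_{n+1}$ is then $a_n$-Lipschitz. By McShane's theorem, its coordinate at $\varphi\in S$ is a constant plus $a_n\varphi'$ for some $\varphi'\in S$.

Define $(B_nx)(\varphi)=a_n\,x(\varphi')$. Then $\|B_n\|\le a_n$ and

$$B_n(y_{n+1}-y_n)=y_{n+1}-p_n,\qquad B_n(y_{n-1}-y_n)=w_n-p_n.$$

So $B(y_{n-1},y_n):=B_n$ satisfies (2.1), (2.5), and (2.2) with $z=x$.

Let $B(0,0)$ be an operator of rank at most one and norm at most $a(0,0)$ sending $y_1$ to $y_1-p_0$. Put $B(x,x)=0$ for $x\ne0$.

For every remaining pair, (4.5) shows that the segment $[0,T(x)-T(y)]$ contains a point of norm at most $a(\|x\|,\|y\|)\|x-y\|$ whose distance from $T(x)-T(y)$ is at most $b(\|y\|,\|x-y\|,0)\|x-y\|$. Let $B(x,y)$ send $x-y$ to this point, by means of a norming functional of $x-y$. Then $H=I-T$ and $A=I-B$ form the required problem. ∎

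**Example 4.3.** We return to arbitrary Banach spaces and the full recursion (4.2). Take the secant-type data

$$c=0,\qquad R=\tfrac12,\qquad\eta=0.2,\qquad a(s,t)=s+t,\qquad b(t,d,e)=\ell e,$$

with (2.3) void. Give (2.7) the bound $\eta_1=0.05$, which is attained by $H(x)=x-0.2-x^2$. For $\ell=3$ we get

$$s_2=0.25,\qquad s_3>0.318,\qquad s_4>0.374,\qquad s_5>0.441,\qquad s_6>0.578.$$

The next denominator is negative. By monotonicity, the majorizing sequence of [4] breaks down for every $\ell\ge3$.

Now let $\ell=5$ and $\Delta(s,t,d)=(s+t)d$. For the first two steps, (4.2) gives

$$\delta_1\le\eta^2+a_1\delta_1,\qquad t_2=\sigma_1\le\eta+\eta^2+a_1\delta_1,$$

$$\sigma_2\le\eta^2+a_2\sigma_2,\qquad\delta_2\le a_1\delta_1+a_2\sigma_2,\qquad t_3\le\eta+\eta^2+a_2\sigma_2.$$

For $n\ge3$ it gives

$$\delta_n\le\kappa_n,\qquad\sigma_n\le\delta_{n-1}+\kappa_n,\qquad t_{n+1}\le\eta+t_n^2+a_n\delta_n.$$

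Rounding upwards at each step yields the upper bounds in Table 1.

**Table 1**

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $t_n$ | .2000 | .2500 | .2728 | .2916 | .3011 | .3034 | .3003 |
| $\delta_n$ | .0500 | .0428 | .0327 | .0284 | .0214 | .0135 | .0060 |
| $\sigma_n$ | .2500 | .0728 | .0755 | .0611 | .0498 | .0349 | .0195 |

These bounds satisfy the inequalities (2.11) with $N=7$, $d=0.0135$, $q=1/2$ and $r=0.33$, since $0.3003+0.027\le0.33$ and $0.135<0.17$. The first half of the proof of Lemma 2.4 uses only (2.10) and these inequalities, so it applies to the seminorm $\|\pi(\cdot)\|$ of any admissible problem. Hence the method converges for every admissible problem with $\ell\le5$. By Theorem 3.2, $(\mathcal H)$ holds for these data.

## Conclusion

For continuous non-decreasing majorants satisfying (3.2), condition $(\mathcal H)$ is the weakest criterion in terms of the data that keeps the iterates of all admissible problems in the open ball and makes them converge. The error bounds (3.1) cannot then be lowered. A further weakening of the criterion must use more information about the equation or the space than (2.1)–(2.4) provide. We have not determined how quickly $\nu_j$ approaches $\nu$.
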